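# Optimal Block Composition for Data Streams with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Block composition lets a platform release models from a growing database indefinitely under one differential privacy (DP) guarantee. The theorem behind it, due to Lécuyer et al., assumes that a changed record affects later data only through DP outputs. This excludes streams in which one event causes others. We remove the assumption. To every data-generating process, including those with hidden state and feedback from released models, we attach a *cascade size* $N$, a random bound on the number of records that a change affects. We prove that per-block budgets $(\epsilon_g,\delta_g)$ give $(\epsilon,\delta)$-DP with $e^\epsilon=\mathbb E e^{\epsilon_gN}$ and $\delta=\delta_g(e^\epsilon-1)/(e^{\epsilon_g}-1)$. The original theorem is the case $N=1$. More generally, we bound $\delta$ for every $\epsilon$ and every law of $N$. The bound is exactly optimal if replacing a record counts as one change, or if $\delta_g=0$, and is otherwise within a factor of two. For arbitrary per-block privacy filters, we determine the adversary's worst-case advantage within a factor of two.

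## 1 Introduction

Records in a data stream are rarely isolated events. Consider a ride-hailing service that retrains its models on a stream of trips. A trip to a hospital makes a return trip likely, and may lead to follow-up visits and to trips by relatives. Meanwhile, the released models set prices and so shape which trips are taken next. An adversary interested in the first trip can use all of its consequences.

Lécuyer, Spahn, Vodrahalli, Geambasu, and Hsu [1] introduced *block composition* for their Sage platform. Their main theorem shows that capping the budget spent on each block of a stream at $(\epsilon_g,\delta_g)$ makes the whole interaction $(\epsilon_g,\delta_g)$-DP. Queries, privacy parameters, and blocks may be chosen adaptively, and new data may depend on released outputs. New data may not depend on the protected record in any other way, and the authors name correlated observations as a key limitation. Later work has tightened the accounting [2–7] and broadened the interaction model [8, 9], but does not cover this second route of influence.

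We prove a block composition theorem that covers it. The access control is unchanged, and the guarantee depends on the stream only through the law of its *cascade size* $N$. In its simplest form, the guarantee is

$$\Big(\ln \mathbb E e^{\epsilon_gN},\ \ \delta_g\,\frac{\mathbb E e^{\epsilon_gN}-1}{e^{\epsilon_g}-1}\Big)\text{-DP}.$$

There are two challenges. The first is that a cascade has no useful worst-case size. Conditioning on the size and applying group privacy lets one average $\delta$, but rare large cascades then dictate $\epsilon$. We show that $e^\epsilon$ can be averaged too, even when outputs steer the stream. This is false for general couplings, and our definition of $N$ is designed to make it true.

The second is that $\mathbb Ee^{\epsilon_gN}$ may be infinite, and a single pair $(\epsilon,\delta)$ is an incomplete answer even when it is finite. We derive a piecewise linear bound on $\delta$ as a function of $e^\epsilon$, and construct an attack for each of its pieces.

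## 2 Background

### 2.1 Sage Access Control

The stream arrives in blocks $D_1,D_2,\dots$. In round $i$, an adversary $\mathcal A$ names a set of existing blocks, parameters $(\epsilon_i,\delta_i)$, and an $(\epsilon_i,\delta_i)$-DP query on the union of those blocks. Sage grants the query if, for each named block, the granted $\epsilon_i$ still sum to at most $\epsilon_g$ and the granted $\delta_i$ to at most $\delta_g$. The adversary receives the output $V_i$, or $\bot$ if the query is denied. We call this a *query step*.

We assume $\epsilon_g>0$ and $0\le\delta_g<1$, and write $a=e^{\epsilon_g}$.

### 2.2 Threat Model

A secret bit $b$ selects one of two versions of the process that generates the stream, which we call the *world*. Typically, $b$ decides whether one event happens, and the world then evolves by the same rules in both cases. The adversary knows these rules. It sees the transcript $V^b=(V_1,\dots,V_r)$ and tries to learn $b$.

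As in [1], we work with probability mass functions. We take all draws and outputs from finite sets. No bound depends on the sizes of these sets or on the number of rounds $r$. We treat deterministic adversaries, since randomized ones follow by conditioning on their coins.

### 2.3 Differential Privacy

Datasets are multisets, and $d(D,D')$ is the least number of elementary changes that turn one into the other. Neighbors are at distance at most one. Under the *add/remove* convention of [1], a change adds or removes a record. Under the *add/remove/replace* convention, it may also replace one. Our upper bounds hold under both.

For a set $S$ of transcripts, write $P=\Pr[V^0\in S]$ and $Q=\Pr[V^1\in S]$. An interaction is $(\epsilon,\delta)$-DP if $P\le e^\epsilon Q+\delta$ and $Q\le e^\epsilon P+\delta$ for all $\mathcal A$ and $S$. Our hypotheses are symmetric in $b$, so we prove only the first inequality.

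A *privacy curve* is a continuous, concave, nondecreasing map $g:[0,1]\to[0,1]$ with $g(q)\ge q$ that is symmetric:

$$p\le g(q)\iff 1-q\le g(1-p).$$

Thus $1-g$ is a symmetric trade-off function [10]. The iterates $g^m$, with $g^0$ the identity, are again privacy curves. A query is $g$-DP if the probabilities $p,q$ of any event on two neighbors satisfy $p\le g(q)$. The curve of $(\epsilon_g,\delta_g)$-DP is

$$g(q)=\min\{aq+\delta_g,\ 1-(1-\delta_g-q)/a,\ 1\}.\tag{1}$$

We write $M\succeq N$ if $\Pr[M\ge m]\ge\Pr[N\ge m]$ for all $m$.

## 3 Accounting for Cascades

**Requirements.** A composition theory for streams with memory should support:

- **R1** Endless operation, with adaptively chosen $(\epsilon_i,\delta_i)$-DP queries on overlapping sets of blocks.
- **R2** New data that depends on both released outputs and earlier data.
- **R3** A cost that weights each cascade size by its probability.

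**Limitations of Existing Theory.** Block composition meets R1 but not R2. The analyses of correlated data in [11–14] take a data distribution that does not react to outputs, so they also miss R2. Conditioning on the cascade size meets R3 for $\delta$ only.

One might hope to couple the two streams in any way and claim $e^\epsilon\le\mathbb Ea^{d}$, where $d$ is their distance. This fails. Let a coin that is independent of $b$ land heads with probability $\eta$. On tails the stream is empty. On heads it has $u+m$ records if $b=0$ and $u$ records if $b=1$. The obvious coupling has $\mathbb Ea^d=1+\eta(a^m-1)$. Now take an $\epsilon_g$-DP query that outputs 1 with probability proportional to $a^{|D|}$ on these datasets. Then

$$\frac PQ=\frac{1-\eta+\eta a^{u+m}}{1-\eta+\eta a^{u}}\longrightarrow a^m\qquad(u\to\infty).$$

In effect, a query can condition on randomness that the two streams share.

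**Cascades.** We therefore give no credit for shared randomness. We run the two versions of the world side by side. At each draw, a coin forces them to agree with the largest probability that their laws allow. Everything else, including the values drawn and the outputs released, is chosen in the worst way. The cascade size measures the resulting distance between the streams.

## 4 Block Composition Theory

Figure 1 shows three protocols. Blocks may be empty and queries trivial, so the world can make many draws between two releases.

> **(a) AdaptiveStreamBlockCompose** [1]. $\mathcal A$ fixes an index $k$. For $i=1,\dots,r$:
> 1. If $i=k$, $\mathcal A$ gives neighbors $D_k^0,D_k^1$, and $D^b_k$ is appended. Otherwise, the new block is a function of $V_{<i}$ and of randomness independent of $b$.
> 2. Run a query step.
>
> **(b) PairedBlockCompose.** For $i=1,\dots,r$:
> 1. Two blocks $D_i^0,D_i^1$ are chosen as functions of $V_{<i}$, and $D_i^b$ is appended.
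> 2. Run a query step.
>
> **(c) CascadeBlockCompose.** For $i=1,\dots,r$:
> 1. The world draws a hidden value $z_i\sim K_i^b(\cdot\mid z_{<i},V_{<i})$ and appends a block $D_i^b(z_{\le i},V_{<i})$.
> 2. Run a query step.

**Figure 1: Interaction Protocols.** In (c), the kernels $K_i^b$ and maps $D_i^b$ are arbitrary. They can encode an adaptive choice of when and what to change.

### 4.1 Block Composition for a Bounded Number of Changes

We isolate the property of an access control that we need. Its decisions are always functions of the requests and outputs so far.

**Definition 4.1 (Safety).** Consider protocol (b) resumed from any prefix $v_{<k}$. Suppose that $D_k^0,D_k^1$ are neighbors, and that all other blocks agree on every continuation. An access control is *$g$-safe* if, in every such situation, the probabilities $p,q$ of any event under $b=0,1$ satisfy $p\le g(q)$.

In this situation the other blocks can be viewed as part of the queries. Hence running any valid $g$-DP privacy filter on each block is $g$-safe.

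The *width* of an instance of (b) is the largest value of $\sum_i d(D_i^0,D_i^1)$ over all transcripts. The next lemma restates the theorem of [1] and its group privacy consequence. Appendix A gives a proof for completeness.

**Lemma 4.2 (Bounded Width).** *Sage's access control is $g$-safe for the curve (1). Under any $g$-safe access control, every instance of (b) of width at most $m$ satisfies $P\le g^m(Q)$.*

### 4.2 Reduction from Cascades to Bounded Changes

A *paired history* $h=(z_{\le i},z'_{\le i},v_{\le i})$ lists draws under $b=0$, draws under $b=1$, and one transcript. For $i<r$, let $K$ and $K'$ be the laws of the next draw on the two sides, and let $t_h$ be their total variation distance.

The *children* of $h$ are its extensions $h(y,y',w)$, where $y\in\operatorname{supp}K$, $y'\in\operatorname{supp}K'$, and $w$ is any output symbol. We consider only descendants of the empty history $\varnothing$. A history of length $r$ is *complete*, and for it we set $d(h)=\sum_i d(D_i^0,D_i^1)$.

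**Definition 4.3 (Cascade Size).** For complete $h$, let $T_h(m)=\mathbf 1[d(h)\ge m]$. Otherwise, let

$$T_h(m)=(1-t_h)\,T_h^{=}(m)+t_h\,T_h^{*}(m).$$

Here $T_h^*(m)$ is the maximum of $T_{h'}(m)$ over all children $h'$, and $T_h^=(m)$ is the maximum over children with $y=y'$. The first term is omitted if $t_h=1$. Let $N_h$ be the nonnegative integer variable with $\Pr[N_h\ge m]=T_h(m)$. The *cascade size* is $N_\varnothing$, and a *cascade bound* is any integer variable $N\succeq N_\varnothing$.

Every world has a cascade size, and it does not depend on the queries' output probabilities. Protocol (a) has cascade bound $N=1$: there $t_h=0$ whenever $z=z'$, and complete histories with $z=z'$ have $d(h)\le1$.

A *feed* from $h$ is a deterministic rule that picks the pair $(y,y')$ at $h$ and at each later history. Its width is the largest $d(h')$ over the complete histories $h'$ it can reach, allowing all outputs. Fix $S$. Let $p(\sigma)$ be the probability of $S$ when the interaction resumes from $h$ with the blocks that feed $\sigma$ gives to side 0. Define $q(\sigma)$ likewise for side 1. A feed from $\varnothing$ is an instance of protocol (b).

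**Theorem 4.4 (Reduction to Bounded Changes).** *Fix $S$, a world with cascade bound $N$, and any rule that draws each $V_i$ from a law determined by $V_{<i}$ and the existing blocks. Let $\lambda(m)\ge0$ be nondecreasing with $\mathbb E\lambda(N)<\infty$, and let $\eta(m)\ge0$. Suppose that, for each $m$, every feed from $\varnothing$ of width at most $m$ satisfies $p(\sigma)\le\lambda(m)q(\sigma)+\eta(m)$. Then*

$$P\le\mathbb E[\lambda(N)]\,Q+\mathbb E[\eta(N)].$$

*Proof.* Let $P_h$ be the probability of $S$ when protocol (c) with $b=0$ resumes from $(z,v)$. Let $Q_h$ be its probability when the protocol with $b=1$ resumes from $(z',v)$. Define

$$J_h(m;\alpha,\beta)=\max\{\alpha p(\sigma)-\beta q(\sigma):\ \sigma\text{ a feed from }h\text{ of width}\le m\},$$

with value $-\infty$ if there is no such feed. We prove by backward induction on $h$ that

$$\alpha P_h-\mathbb E[\ell(M)]\,Q_h\ \le\ \mathbb E\,J_h(M;\alpha,\ell(M))\tag{2}$$

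for all $\alpha\ge0$, all integer variables $M\succeq N_h$, and all nondecreasing $\ell\ge0$ with $\mathbb E\ell(M)<\infty$. The theorem follows on taking $h=\varnothing$, $\alpha=1$, $M=N$, and $\ell=\lambda$.

If $h$ is complete, then $M\ge d(h)$ almost surely, and both sides equal $\mathbf 1[v\in S]\,(\alpha-\mathbb E\ell(M))$. Now let $h$ be incomplete and write $t=t_h$.

*The query step.* Fix a pair $(y,y')$. Let $\pi_w$ and $\pi'_w$ be the probabilities of the next output $w$ on the two sides. The probabilities of $S$ after these draws are

$$P(y)=\sum_w\pi_wP_{h(y,y',w)},\qquad Q(y')=\sum_w\pi'_wQ_{h(y,y',w)}.$$

The first does not depend on $y'$, nor the second on $y$. Suppose that $M'\succeq N_{h(y,y',w)}$ for every $w$, and $\mathbb E\ell(M')<\infty$. Apply (2) at each of these children, with $\alpha\pi_w$ and $\pi'_w\ell$ in place of $\alpha$ and $\ell$, and sum over $w$. Feeds of width at most $m$ from these children combine into one from $h$. Hence

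$$\alpha P(y)-\mathbb E[\ell(M')]\,Q(y')\le\mathbb E\,J_h(M';\alpha,\ell(M')).\tag{3}$$

If $t=0$, averaging (3) with $M'=M$ over $y=y'\sim K$ gives (2). If $t=1$, we average over independent $y\sim K$ and $y'\sim K'$ instead. So assume $0<t<1$.

*Splitting $M$.* Let $N^=$ and $N^*$ have tails $T_h^=$ and $T_h^*$. Then $N^*\succeq N^=$, and $N_h$ is the mixture of $N^=$ and $N^*$ with weights $1-t$ and $t$.

Realize $N_h\le M$ as nondecreasing functions of one uniform variable, and let $\nu_n$ be the law of $M$ given $N_h=n$. This law is supported on $[n,\infty)$. It is stochastically nondecreasing in $n$, because the events $\{N_h=n\}$ are consecutive intervals of the uniform variable. Draw $M_0\sim\nu_{N^=}$ and $M_1\sim\nu_{N^*}$. Then $M$ is the mixture of $M_0$ and $M_1$ with weights $1-t$ and $t$, and

$$M_0\succeq N^=,\qquad M_1\succeq N^*,\qquad M_1\succeq M_0.$$

In particular, the means $\ell_j=\mathbb E\ell(M_j)$ are finite and satisfy $\ell_0\le\ell_1$.

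*The world's draw.* Let $C=\min(K,K')/(1-t)$, and let $P_c,Q_c$ be the $C$-averages of $P(y),Q(y)$. Let $P^+$ be the maximum of $P(y)$ on $\operatorname{supp}K$, and $Q^-$ the minimum of $Q(y')$ on $\operatorname{supp}K'$. Then

$$P_h\le(1-t)P_c+tP^+,\qquad Q_h\ge(1-t)Q_c+tQ^-,\qquad Q^-\le Q_c.$$

It follows that

$$\begin{aligned}\mathbb E[\ell(M)]\,Q_h&\ge\big((1-t)\ell_0+t\ell_1\big)\big((1-t)Q_c+tQ^-\big)\\&=(1-t)\ell_0Q_c+t\ell_1Q^-+t(1-t)(\ell_1-\ell_0)(Q_c-Q^-).\end{aligned}$$

The last term is nonnegative, so the left side of (2) is at most

$$(1-t)(\alpha P_c-\ell_0Q_c)+t(\alpha P^+-\ell_1Q^-).$$

Bound the first bracket by (3) with $M'=M_0$, averaged over $y=y'\sim C$. Bound the second by (3) with $M'=M_1$ at the extremal pair. The two bounds mix to the right side of (2). ∎

The last step builds on the advanced joint convexity argument of Balle, Barthe, and Gaboardi [15], which treats a single draw. Carrying the whole function $\ell$ through the induction is what lets draws interleave with data-dependent outputs.

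### 4.3 Cascade Block Composition

In this subsection $g$ is the curve (1). Let

$$H_m(\lambda)=\max_{0\le q\le1}\big(g^m(q)-\lambda q\big),$$

which is the group privacy value of $\delta$ for $m$ changes at $e^\epsilon=\lambda$. For integers $n\ge0$, define

$$\Lambda_n=\mathbb E\,a^{\min(N,n)},\qquad\Delta_n=\mathbb E\,H_N(a^n).$$

Since $g^m$ is $a^m$-Lipschitz,

$$H_m(a^n)=g^m(0)\le\delta_g\frac{a^m-1}{a-1}\qquad\text{for }m\le n.\tag{4}$$

Lemma B.1 gives an explicit maximizer for $m>n$.

Let $\delta_N^*(\lambda)$ be the piecewise linear function through the points $(\Lambda_n,\Delta_n)$ for $1\le\lambda<\mathbb Ea^N$. For $\lambda\ge\mathbb Ea^N$, set $\delta_N^*(\lambda)=\mathbb Eg^N(0)$.

**Theorem 4.5 (Cascade Block Composition).** *In any world with cascade bound $N$, CascadeBlockCompose with Sage's access control is $(\epsilon,\delta_N^*(e^\epsilon))$-DP for every $\epsilon\ge0$. In particular, if $\mathbb Ea^N<\infty$, it is*

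$$\Big(\ln\mathbb Ea^N,\ \ \delta_g\frac{\mathbb Ea^N-1}{a-1}\Big)\text{-DP}.$$

*The same holds for every access control that is $g$-safe for the curve (1).*

*Proof.* By Lemma 4.2 and (4), a feed of width at most $m$ satisfies

$$p\le g^m(q)\le a^{\min(m,n)}q+H_m(a^n).$$

Theorem 4.4 gives $P\le\Lambda_nQ+\Delta_n$ for every $n$. Convex combinations of consecutive inequalities give the linear pieces. If $\mathbb Ea^N<\infty$, apply Theorem 4.4 with $\lambda(m)=a^m$ and $\eta(m)=g^m(0)$, and then use (4). ∎

For $N=1$, this is the $(\epsilon_g,\delta_g)$ guarantee of [1]. For general $N$, conditioning on the cascade size would give $(n\epsilon_g,\Delta_n)$-DP. Theorem 4.5 reaches the same $\Delta_n$ with $\ln\Lambda_n$ in place of $n\epsilon_g$. The next result, proved in Appendix B, shows how little room remains.

**Theorem 4.6 (Optimality).** *Fix any law of $N$ and any $\lambda\ge1$. Let $\delta^{\rm opt}$ be the supremum of $P-\lambda Q$ over all horizons, worlds with cascade bound $N$, adversaries, and events, under Sage's access control.*

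1. *Under add/remove/replace, $\delta^{\rm opt}=\delta_N^*(\lambda)$.*
2. *Under add/remove, $\delta^{\rm opt}=\delta_N^*(\lambda)$ if $\delta_g=0$ or $\lambda\ge\mathbb Ea^N$. In all cases, $\delta^{\rm opt}\ge\delta_N^*(\lambda)/2$.*

*The lower bounds use a Markov chain with at most three states, no feedback, and a single one-bit query.*

So in the exact cases, adaptivity and feedback add nothing to the worst-case cost. Moreover, no access control that grants one $(\epsilon_g,\delta_g)$-DP query on the whole stream can have a better guarantee.

### 4.4 Other Per-Block Filters

Some filters guarantee a whole curve. For example, granting adaptively chosen $\mu_i$-Gaussian-DP queries while $\sum_i\mu_i^2\le\mu^2$ is $\mu$-Gaussian DP [5]. Running this filter on each block is $g$-safe with $g^m(q)=\Phi(\Phi^{-1}(q)+m\mu)$, where $\Phi$ is the standard normal distribution function. The following theorem covers every curve.

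**Theorem 4.7 (Cascade Composition for Any Curve).** *Let $g$ be a privacy curve, let the access control be $g$-safe, and let $N$ be a cascade bound. If $0<q\le1/2$ and $Q\le q$, then*

$$P-q\le2\big(\mathbb Eg^N(q)-q\big).$$

*If the access control grants one $g$-DP query on the whole stream, there are worlds with cascade bound $N$ in which $Q=q$ and $P$ is arbitrarily close to $\mathbb Eg^N(q)$.*

*Proof.* The attack is in §B.1. For the upper bound, the case of the identity curve follows from Theorem 4.4 with $\lambda=1$ and $\eta=0$. Otherwise, concavity gives $g(x)>x$ on $(0,1)$.

Let $\kappa$ solve $g(\kappa)=1-\kappa$. The region $\{(x,p):p\le g(x)\}$ is convex and invariant under $(x,p)\mapsto(1-p,1-x)$. Averaging a point with its image preserves $p-x$ and lands on the line $p=1-x$. So $g(x)-x$ is maximized at $\kappa$. For the same reason, for $j\ge1$, the function $g^j(x)-x$ attains its maximum $\tau_j\in[0,1]$ at a point no larger than $\kappa$. This function is concave and vanishes at 1, so

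$$g^j(y)-y\ge(1-y)\tau_j\qquad\text{for }y\ge\kappa.\tag{5}$$

Let $x_i=g^i(q)$, and let $n$ be the first index with $x_n\ge\kappa$. For $i<n$, the right derivative $g'(x_i)$ is finite and at least 1. Hence $\lambda(m)=\prod_{i<\min(m,n)}g'(x_i)$ is nondecreasing.

Put $u_m=x_m$ for $m\le n$, and $u_{n+j}=x_n+\tau_j$ for $j\ge1$. Composing tangent lines and using $g^j(x)\le x+\tau_j$ gives

$$g^m(x)\le u_m+\lambda(m)(x-q)\qquad\text{for all }x\in[0,1].$$

Lemma 4.2 and Theorem 4.4 now give $P\le\mathbb Eu_N$.

It remains to show that $u_m-q\le2(g^m(q)-q)$. This is clear for $m\le n$. For $m=n+j$, let $y=x_n$. If $n=0$, then $y=q\le1-q$. Otherwise, $q\le y\le g(\kappa)=1-\kappa\le1-q$. By (5),

$$2(g^j(y)-q)-(y+\tau_j-q)\ \ge\ (1-\tau_j)(y-q)+\tau_j(1-y-q)\ \ge\ 0.\qquad∎$$

## 5 Evaluation

We evaluate the bounds analytically, through three questions. **(Q1)** What does Markov memory cost? **(Q2)** What if the stream forgets only over many steps? **(Q3)** What if influence spreads between users?

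**Methodology.** We bound cascade sizes with the following lemma. Let $\operatorname{dis}(h)=\{j:z_j\ne z_j'\}$.

**Lemma 5.1 (Influence Process).** *Let $\gamma_i(A)\in[0,1]$ and the integer $\phi(A)$ be nondecreasing in the set $A$. Suppose that $t_h\le\gamma_i(\operatorname{dis}(h))$ for all $h$ of length $i-1$, and that $d(h)\le\phi(\operatorname{dis}(h))$ for all complete $h$. Starting from $A_0=\emptyset$, form $A_i$ by adding $i$ to $A_{i-1}$ with probability $\gamma_i(A_{i-1})$. Then $\phi(A_r)$ is a cascade bound.*

*Proof.* Fix $m$, and let $u_i(A)$ be the probability that $\phi(A_r)\ge m$ when the process starts from $A_i=A$. Running two copies with shared uniform variables shows that $u_i$ is nondecreasing.

We claim that $T_h(m)\le u_i(\operatorname{dis}(h))$ for $h$ of length $i$. This holds for $i=r$. For $i<r$ and $A=\operatorname{dis}(h)$, induction gives

$$T_h(m)\le(1-t_h)u_{i+1}(A)+t_hu_{i+1}(A\cup\{i+1\})\le u_i(A).\qquad∎$$

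In the rest of this section, $b$ sets the value of one draw $z_k$ and has no other direct effect. Block $i$ is a function of $z_i$ and the transcript, and any two values of $z_i$ give neighboring blocks. The access control is Sage's.

### 5.1 Markov Memory (Q1)

Suppose that $z_i$ is drawn from a kernel that depends on $z_{i-1}$ and on the transcript. Suppose that, for each transcript, any two rows of the kernel are within total variation $\theta\in(0,1)$. Apply Lemma 5.1 with $\gamma_k=1$, with $\gamma_i(A)=\theta\,\mathbf 1[i-1\in A]$ for $i\ne k$, and with $\phi(A)=|A|$. It gives a geometric cascade bound, $\Pr[N>m]=\theta^m$.

**Corollary 5.2.** *If $\theta a<1$, the interaction is*

$$\Big(\ln\frac{(1-\theta)a}{1-\theta a},\ \ \frac{\delta_g}{1-\theta a}\Big)\text{-DP}.$$

*For $\delta_g=0$ and fixed $\theta,a$, the least $\epsilon$ for which all such interactions are $(\epsilon,\delta)$-DP behaves as follows when $\delta\to0$.*

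| Regime | Optimal $\epsilon$ |
|---|---|
| $\theta a<1$ | $\ln\frac{(1-\theta)a}{1-\theta a}-o(1)$ |
| $\theta a=1$ | $\ln\ln(1/\delta)+O(1)$ |
| $\theta a>1$ | $\frac{\ln(\theta a)}{\ln(1/\theta)}\ln(1/\delta)+O(1)$ |

*Proof.* We have $\Lambda_n=1+(a-1)\sum_{j<n}(\theta a)^j$, so Theorem 4.5 gives the first claim. If $\delta_g=0$, then $H_m(a^n)=0$ for $m\le n$, and Lemma B.1 gives $H_m(a^n)=H_{m-n}(1)$ for $m>n$. Thus $\Delta_n=\theta^n\Delta_0$ with $\Delta_0>0$. For geometric $N$, the worlds of Appendix B belong to this class, so $\delta^*_N$ is optimal for it. Eliminating $n$ gives the table. ∎

For example, $\theta=1/2$, $\epsilon_g=0.1$, and $\delta_g=0$ give $(0.212,0)$-DP. Conditioning on the cascade size needs $\epsilon>1.5$ even for $\delta=10^{-6}$, because $\Delta_{15}\ge2^{-15}H_1(1)=2^{-15}\tanh(0.05)>10^{-6}$.

### 5.2 Slow Mixing (Q2)

A chain may have one-step coefficient 1 and still mix. Feedback complicates this case, since a controller that observes the state may keep the chain from mixing. With pure budgets, it suffices that the chain mixes for each *fixed* transcript.

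**Corollary 5.3.** *Let $\delta_g=0$. Suppose that, for every fixed transcript, each product of $L$ consecutive kernels after round $k$ has rows within total variation $\theta$. If $\theta a^L<1$, the interaction is $\big(\ln\frac{(1-\theta)a^L}{1-\theta a^L},\,0\big)$-DP.*

*Proof.* Fix a transcript $v$. Let $F(D_1,\dots,D_r)$ be the product of the probabilities that the query steps output $v_1,\dots,v_r$ on these blocks. Then $\Pr[V^b=v]$ is the expectation of $F$ under the chain whose kernels are frozen at $v$. By the access control, one elementary change in one block multiplies $F$ by at most $a$.

Generate the frozen chain in a different order. First draw the states before $k$. Then draw $z_k,z_{k+L},z_{k+2L},\dots$. Then draw each remaining stretch given the states adjacent to it, and only then emit the blocks. A stretch has the same law on both sides unless an adjacent state differs. By Lemma 5.1, $LG$ is a cascade bound, where $\Pr[G>m]=\theta^m$.

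Let the only output be a final bit that equals 1 with probability $F$. Theorem 4.4 with $\lambda(m)=a^m$ and $\eta=0$ gives $\Pr[V^0=v]\le\mathbb E[a^{LG}]\Pr[V^1=v]$. ∎

### 5.3 Contagion (Q3)

Now let $K_i$ depend on all earlier draws. Suppose that changing $z_j$ alone moves $K_i$ by at most $c_{ji}$ in total variation, for all transcripts and all values of the other draws. Suppose also that $\sum_ic_{ji}\le\rho$ for every $j$, where $0<\rho<1$.

**Corollary 5.4.** *If $\epsilon_g\le\rho-1-\ln\rho$, the interaction is $\big(\ln R,\ \delta_g\frac{R-1}{a-1}\big)$-DP, where $R$ is the least solution in $[1,\infty)$ of $R=ae^{\rho(R-1)}$. For $\delta_g=0$, no smaller pure DP guarantee holds for the whole class, and above the threshold no finite one does.*

*Proof.* The function $\ln R-\rho(R-1)$ vanishes at 1 and has maximum $\rho-1-\ln\rho$. So $R$ exists exactly under the stated condition.

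By the triangle inequality, Lemma 5.1 applies with $\phi(A)=|A|$, $\gamma_k=1$, and $\gamma_i(A)=\min(1,\sum_{j\in A}c_{ji})$ for $i\neq k$. For $i\ge k$, let

$$Y_i=a^{|A_i|}\exp\Big((R-1)\sum_{j\in A_i}\sum_{l>i}c_{jl}\Big).$$

With $x=\sum_{j\in A_i}c_{j,i+1}$, we have

$$\mathbb E[Y_{i+1}\mid A_i]\le Y_i\,e^{-(R-1)x}\big(1+x(ae^{\rho(R-1)}-1)\big)\le Y_i.$$

Hence $\mathbb Ea^{|A_r|}=\mathbb EY_r\le Y_k\le R$, and Theorem 4.5 applies.

For optimality, take a $B$-ary tree of depth $l$ whose root is active exactly when $b=0$. Each child of an active node is active with probability $\rho/B$, and each active node emits one record. The query of §B.1 with small $q>0$ has $P/Q=R_l$, where $R_0=a$ and $R_{l+1}=a(1+\rho(R_l-1)/B)^B$. As $B\to\infty$, the recursion becomes $R_{l+1}=ae^{\rho(R_l-1)}$. Its iterates increase to $R$ if $R$ exists, and to infinity otherwise. ∎

## 6 Related Work

*Privacy filters* originate with Rogers et al. [2], on whose work Sage relies. Tighter filters are known for Rényi DP [3], approximate DP [4], and Gaussian DP [5]. Regehr et al. [6] and Tran et al. [7] study when exact accounting remains valid under full adaptivity, and [6] introduces residue filters. Concurrent and parallel composition have been extended to continual mechanisms with adaptively supplied data [8, 9]. These works compare inputs under a prescribed neighboring relation. Theorems 4.5 and 4.7 take any valid per-block filter and extend its guarantee to random, unbounded cascades.

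Our threat model is an interactive relative of *Pufferfish privacy* [16], and the closest results concern *correlated data*. Cao et al. [11] compute the leakage of independent pure DP releases, one per time step, from a Markov chain. The pure DP expression in Corollary 5.2 and its threshold already arise in that setting. Ghosh and Kleinberg [12] determine the exact leakage of pure DP mechanisms under positively affiliated binary priors, and bound it under a multiplicative Dobrushin condition. Our query in §B.1 is a version of their maximally biased mechanism. Markov quilts [13] and influence curves [14] convert pure DP guarantees using likelihood-ratio bounds on distant records.

Compared with these works, we allow feedback and adaptive approximate DP queries, need only total variation bounds, and obtain the whole optimal $(\epsilon,\delta)$ profile for a given cascade bound. Their analyses can be tighter for a particular known prior.

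Random numbers of changed records also appear in *privacy amplification by sampling* [15, 17, 18], where the randomness is drawn before the mechanism that uses the sample is run. Coupling a process one draw at a time is classical, and we borrow it from Marton [19] and from disagreement percolation [20]. Building queries by iterating a privacy curve follows Awan and Vadhan [21].

## 7 Summary and Future Work

Block composition does not require a record's influence to pass only through DP outputs. Per-block budgets protect a record together with its consequences, and the law of the cascade size determines the worst-case cost.

The main limitation is that a cascade bound is a modeling assumption, which the platform cannot enforce. Our optimality results are also worst-case over all worlds with a given bound. Three questions remain open: closing the factor of two in Theorem 4.7, closing it in the add/remove case of Theorem 4.6, and extending Corollary 5.3 to $\delta_g>0$.

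## A Proof for Bounded Width

This section proves Lemma 4.2.

**Safety.** Work in the situation of Definition 4.1. For a prefix $v$ extending $v_{<k}$, let $(\epsilon',\delta')$ be the unspent budget of block $k$. Let $p_v,q_v$ be the probabilities of the event when the two sides resume from $v$. We show by backward induction that $p_v\le e^{\epsilon'}q_v+\delta'$. For a complete transcript, $p_v=q_v$.

Otherwise, let $(\epsilon,\delta)$ be the next step's charge to block $k$. The charge is $(0,0)$ if the query is denied or does not use that block. In every case, the two laws of the next output satisfy the $(\epsilon,\delta)$-DP inequality, which extends from events to $[0,1]$-valued functions.

Put $\psi(w)=\min(1,e^{\epsilon'-\epsilon}q_{vw})$. By induction, $p_{vw}\le\psi(w)+\delta'-\delta$. Therefore

$$p_v\le\mathbb E_0\psi+\delta'-\delta\le e^\epsilon\,\mathbb E_1\psi+\delta'\le e^{\epsilon'}q_v+\delta',$$

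where $\mathbb E_b$ averages over the next output on side $b$. At $v=v_{<k}$, this reads $p\le aq+\delta_g$. Exchanging sides and complementing the event gives $1-q\le a(1-p)+\delta_g$. Together these give $p\le g(q)$.

**Width $m$.** In each round, fix a shortest sequence of elementary changes from $D_i^1$ to $D_i^0$. Number the changes in order of arrival along the transcript. Let hybrid $j$ apply only the first $j$ changes, and let $p_j$ be its probability of $S$. Then $p_0=Q$ and $p_m=P$.

Hybrids $j$ and $j+1$ run identically until the block containing change $j+1$ is created. Given the prefix at that moment, they are in the situation of Definition 4.1. If the moment never comes, they do not differ. Averaging over prefixes and using the concavity of $g$ gives $p_{j+1}\le g(p_j)$. Hence $P\le g^m(Q)$. ∎

## B Matching Attacks

This section proves Theorem 4.6 and the lower bound of Theorem 4.7.

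We may assume that $N$ has a largest value $r\ge1$. The case $N=0$ is trivial. For unbounded $N$, use $\min(N,r)$ and let $r\to\infty$. This leaves $\Lambda_n$ unchanged once $r\ge n$, while $\Delta_n$ and $\mathbb Eg^N(q)$ converge by bounded convergence.

Set $\theta_i=\Pr[N\ge i\mid N\ge i-1]$ for $1\le i\le r$. Each attack makes one final query on all blocks, which outputs 1 with probability $f(D)$, and $S$ is the event that it outputs 1. By the symmetry of $g$, this query is $g$-DP whenever $f(D)\le g(f(D'))$ for all neighbors.

### B.1 A Counting Attack

The world starts red if $b=0$ and blue if $b=1$. In round $i$, red stays red with probability $\theta_i$ and otherwise turns blue. Blue stays blue. A round that ends red emits one record, and other rounds emit none. Lemma 5.1 applies with $\gamma_1=\theta_1$ and $\gamma_i(A)=\theta_i\mathbf 1[i-1\in A]$ for $i>1$, so $N$ is a cascade bound.

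For any curve $g$ and any $q\in[0,1]$, the query $f(D)=g^{|D|}(q)$ is $g$-DP under both conventions. It gives $Q=q$ and $P=\mathbb Eg^N(q)$. This is the attack of Theorem 4.7. With $q=0$, it shows that $\delta^{\rm opt}\ge\mathbb Eg^N(0)$ for every $\lambda$, which proves Theorem 4.6 for $\lambda\ge\mathbb Ea^N$.

### B.2 Corners of the Group Privacy Curve

From now on, $g$ is the curve (1). Define

$$\kappa_0=\frac{a+\delta_g}{1+a},\qquad\kappa_{i+1}=\max\Big(0,\frac{\kappa_i-\delta_g}{a}\Big),$$

so that $\kappa_1=1-\kappa_0$. The right derivative of $g$ is $a$ on $[0,\kappa_1)$ and $1/a$ on $[\kappa_1,1-\delta_g)$. Beyond that, $g=1$ and we take the derivative to be 0. Substitution gives $g(1-\kappa_i)=1-\kappa_{i+1}$. It also gives $g(\kappa_{i+1})\ge\kappa_i$, with equality if $\kappa_{i+1}>0$.

**Lemma B.1.** *Let $1\le s\le m$ and $j=\lceil(m+s)/2\rceil$. Then $\kappa_j$ maximizes $g^m(q)-\lambda q$ for every $\lambda\in[a^{s-1},a^s]$.*

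*Proof.* The right derivative of $g^m$ at $q$ is $\prod_{i<m}g'(g^i(q))$.

If $q\ge\kappa_j$, then $g^{j-1}(q)\ge\kappa_1$. So at most $j-1$ factors equal $a$, and the others are at most $1/a$. The product is at most $a^{2j-2-m}\le a^{s-1}$.

If $q<\kappa_j$, then $\kappa_j>0$ and the first $j$ factors equal $a$. Since $m-j+1\le j$, we have $g^m(q)\le g^m(\kappa_j)=1-\kappa_{m-j+1}<1$. So no factor vanishes, and the product is at least $a^{2j-m}\ge a^s$. ∎

### B.3 An Attack for Each Linear Piece

Fix $1\le s\le r$. We construct one attack with $P-\Lambda_nQ\ge\Delta_n$ for both $n=s-1$ and $n=s$. By linearity, it has $P-\lambda Q\ge\delta_N^*(\lambda)$ on all of $[\Lambda_{s-1},\Lambda_s]$.

**The World.** Rounds $i\le s$ use the transitions of §B.1. In a round $i>s$, red and blue each keep their color with probability $\theta_i$ and otherwise turn grey. Grey stays grey. Any two rows of the $i$th kernel are within total variation $\theta_i$. Different colors will give neighboring blocks, so $N$ is again a cascade bound.

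For $s\le m\le r$, let $\mathsf R_m$ be the stream that is red for $m$ rounds and then grey. Define $\mathsf B_m$ likewise with blue. For $l<s$, let $\mathsf B_m^l$ be $\mathsf B_m$ with its first $l$ rounds made red. Let $M$ be independent of $N$, with the law of $N$ given $N\ge s$.

Under $b=1$, the stream is distributed as $\mathsf B_M$. Under $b=0$, it is $\mathsf R_N$ if $N\ge s$, and $\mathsf B_M^N$ otherwise.

**The Query.** Put $j(m)=\lceil(m+s)/2\rceil$ and $q_m=\kappa_{j(m)}$. Then $q_{m+1}\le q_m\le g(q_{m+1})$, and hence

$$q_m\le g^{|m-m'|}(q_{m'}).\tag{6}$$

We need a $g$-DP query with

$$f(\mathsf B_m)\le q_m,\qquad f(\mathsf R_m)\ge g^m(q_m),\qquad f(\mathsf B_m^l)\ge g^l(q_m).\tag{7}$$

*Under add/remove/replace,* let block $i$ hold the single record $(i,\text{color})$. Set

$$f(D)=\min_{s\le m'\le r}g^{d(D,\mathsf B_{m'})}(q_{m'}).$$

The triangle inequality shows that this query is $g$-DP, and the first part of (7) is immediate. We have $d(\mathsf R_m,\mathsf B_{m'})=\max(m,m')$. So the second part follows from $q_{m'}\ge q_m$ when $m'\le m$, and from (6) when $m'>m$. The third follows from (6) and $d(\mathsf B_m^l,\mathsf B_{m'})=l+|m-m'|$.

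*Under add/remove with $\delta_g=0$,* let block $i$ hold the record $i$ if it is red, or if it is grey and $j(i)>j(i-1)$. Otherwise the block is empty. Then

$$|\mathsf B_m|=j(r)-j(m),\qquad|\mathsf R_m|=|\mathsf B_m|+m,\qquad|\mathsf B_m^l|=|\mathsf B_m|+l.$$

All $\kappa_i$ are positive, so $f(D)=g^{|D|}(\kappa_{j(r)})$ satisfies (7) with equalities.

**The Value.** Let $\bar q=\mathbb Eq_M$, so that $Q\le\bar q$. Take $n\in\{s-1,s\}$.

For $l<s$, we have $g^l(q)=g^l(0)+a^lq$ on $[0,\kappa_s]$, an interval that contains every $q_m$. With (4), this gives $\mathbb Eg^l(q_M)=H_l(a^n)+a^l\bar q$. For $m\ge s$, Lemma B.1 gives $g^m(q_m)=H_m(a^n)+a^nq_m$. Since $\mathbb E[q_N;\,N\ge s]=\bar q\Pr[N\ge s]$, we obtain from (7) that

$$P\ge\Delta_n+\bar q\,\big(\mathbb E[a^N;\,N<s]+a^n\Pr[N\ge s]\big)=\Delta_n+\Lambda_n\bar q\ge\Delta_n+\Lambda_nQ.$$

Together with Theorem 4.5 and §B.1, this proves all the equalities in Theorem 4.6.

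### B.4 Add/Remove with $\delta_g>0$

Let $g_0$ be the curve (1) with $\delta_g$ set to 0, and let $\delta^*_{N,0}$ be the corresponding bound. From (1), $g(x)-g(0)\le g_0(x)$. Extend $g$ by the value 1 to arguments above 1. Concavity then gives $g(x+y)\le g_0(x)+g(y)$ for $x,y\in[0,1]$, and induction gives $g^m(q)\le g_0^m(q)+g^m(0)$. The breakpoints $\Lambda_n$ do not depend on $\delta_g$, so

$$\delta_N^*(\lambda)\le\delta_{N,0}^*(\lambda)+\mathbb Eg^N(0).$$

The first term is at most $\delta^{\rm opt}$ by §B.3, because Sage also grants the pure query. The second is at most $\delta^{\rm opt}$ by §B.1. Hence $\delta^{\rm opt}\ge\delta_N^*(\lambda)/2$. ∎
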